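# The Exact Price of Misspecification in Online Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recommender that pools users into clusters must cope with rewards that are only approximately linear. For $m$ clusters, dimension $d$ and misspecification level $\epsilon$, Dai et al. proved regret $O(\epsilon T\sqrt{md\log T}+d\sqrt{mT}\log T)$. We determine the minimax regret of their model up to an additive term that does not depend on the horizon. With $u$ users and $K$ arms per round, our first algorithm has regret at most $2(1-1/K)\epsilon T+\tilde O(K^2(md+u)/\epsilon)$, where even the hidden logarithm is free of $T$. Thus, for fixed $\epsilon>0$, there is no $\sqrt T$ term. Our second algorithm attains the same leading term without knowing $\epsilon$, against adversarial users and arms, with a remainder logarithmic in $T$. A lower bound shows that the constant $2(1-1/K)$ is exact and that a remainder of order $K^2md/\epsilon$ is necessary up to logarithms. Neither algorithm needs separated clusters or diverse items.**

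***Index Terms*—Clustering of bandits, misspecified model, minimax regret, exponential weights, conversational recommendation.**

## I. Introduction

Recommendation platforms serve many users and see little feedback from each. Clustering of bandits addresses this by letting similar users share one linear preference model [3]. Real preferences are not exactly linear, so Wang et al. [2] allowed each expected reward to deviate from the model by at most $\epsilon$. Dai et al. [1] added misspecified conversational feedback and called the resulting problem *online learning and clustering misspecified users* (OLCMU).

The main theorem of [1] assumes that $\epsilon$ is known and gives

$$R(T)=O\big(\epsilon T\sqrt{md\log T}+d\sqrt{mT}\log T\big).\tag{1}$$

The first term pays for misspecification and the second for learning. That work leaves open whether the factor $\sqrt m$ in the first term is needed, and how to handle an unknown $\epsilon$.

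We show that these two costs do not add up. Misspecification hurts most when the offered arms tie under the linear model, and then uniform play is already optimal. On any other arm set the unavoidable loss is smaller, and the difference can pay for learning. Write

$$c_K=2(1-1/K).$$

This article makes three contributions.

**Exact Leading Term With a Bounded Remainder:** In the setting of [1], we obtain regret $c_K\epsilon T$ plus a quantity independent of $T$ (Theorem V.1). The coefficient of $\epsilon T$ involves neither $m$ nor $d$.

**Unknown Misspecification Level:** Given an upper bound on $m$, one algorithm attains $c_K\epsilon T+O(\log T)$ for every fixed $\epsilon>0$, with no distributional assumption (Theorem V.2).

**Lower Bound for Both Terms:** The constant $c_K$ cannot be reduced, and the remainder must grow almost quadratically in $K$ (Theorem V.3).

The results are statistical. Our algorithms aggregate large families of policies, and we do not claim polynomial running time. We report no experiments.

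## II. Related Work

**Clustering of Bandits:** Gentile et al. [3] introduced the problem. Li et al. [4] weakened its diversity assumptions, and Lu and Zhang [5] studied optimal rates for context-lumpable bandits. These works concern well-specified rewards. The closest works to ours are [1] and [2], which both prove (1).

**Conversational Recommendation:** Key-term queries were introduced in [6], and better rules for selecting them appear in [7]. Our upper bounds hold for every conversation budget.

**Misspecified Linear Bandits:** For one user, known misspecification terms are of order $\epsilon\sqrt d\,T$ up to logarithms [8], [9], [10], or $\epsilon\sqrt K\,T$ [11]. Of these, [9] and [10] do not need to know $\epsilon$. Maran and Szepesvári [12] reduce the amplification of $\epsilon$ for kernels with additional structure. For long horizons, the best earlier guarantee we know for OLCMU is a direct consequence of EXP4 [13]. Running it on a net of greedy clustered policies gives

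$$R(T)\le 2\epsilon T+O(\sqrt{KHT}),\qquad H=md\log T+u\log m.\tag{2}$$

We improve both terms of (2). Our lower bound uses the nearly orthogonal features of [8], [14].

**Randomized Decisions and Expert Advice:** Randomizing to minimize worst-case regret under interval uncertainty goes back to Manski [15] and Stoye [16]. The rule we use is the sparsemax map [17]. Second-order penalties in exponential weights appear in [18], [19]. Constant regret to one baseline, obtained through restarts, is due to Even-Dar et al. [20], with a bandit version in [21]. We need a bound that grows with each expert's distance from the baseline. We also use a leave-one-out leverage argument as in [22].

## III. System Model and Problem Formulation

### A. Clusters and Misspecified Rewards

The users $[u]=\{1,\dots,u\}$ are divided into $m$ unknown clusters. Every user $i$ in cluster $j$ has the unknown preference vector $\theta_i=\theta^j\in\mathbb R^d$, with $\|\theta^j\|\le1$. Unmarked norms are Euclidean, and $\|x\|_M^2=x^\top Mx$. The horizon $T\ge2$ is known.

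In round $t$, a user $i_t$ arrives with $K\ge2$ arms. Their features lie in the unit ball and form the rows of $X_t\in\mathbb R^{K\times d}$. The environment fixes hidden mean rewards $\mu_t\in[0,1]^K$ with

$$\|\mu_t-X_t\theta_{i_t}\|_\infty\le\epsilon .$$

Here $\epsilon\in[0,1]$ is the $\epsilon_*$ of [1]. The deviations may be random, vary over time and depend on the past.

The agent draws an arm $a_t$ and observes $r_t\in[0,1]$ with conditional mean $\mu_{t,a_t}$. Its regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_{t,a}-\mu_{t,a_t}\Big).$$

For a distribution $p$ on the arms, let $\mathrm{reg}_t(p)=\max_a\mu_{t,a}-\langle p,\mu_t\rangle$. Let $\mathcal F_t$ contain everything determined just before $a_t$ is drawn.

### B. Key-Term Feedback

The agent may also ask about key-terms. The feature $\tilde x$ of a key-term is a weighted average of catalog features, and the answer has mean within $\epsilon$ of $\tilde x^\top\theta_{i_t}$. Our algorithms ask no questions. Our lower bound permits arbitrarily many.

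## IV. Algorithm Design

Let $\nu=(1/K,\dots,1/K)$, and let $\mathrm{Proj}$ denote Euclidean projection onto the probability simplex.

*Definition IV.1 (Sparsemax and penalty):* For $f\in\mathbb R^K$, $\tau>0$ and a distribution $p$, set

$$S_\tau(f)=\mathrm{Proj}\Big(\frac f{2\tau}\Big),\qquad \varphi(p)=2K\|p-\nu\|^2+4K^2\|(\nu-p)_+\|^2 .$$

Equivalently, $2\tau S_\tau(f)_a=(f_a-c)_+$, where the threshold $c$ makes the entries sum to one. Adding a constant to all entries of $f$ does not change $S_\tau(f)$.

The two norms in $\varphi$ are sublinear functions of $p-\nu$. Directly from the definition, for $\alpha\in[0,1]$,

$$\varphi(p)\le\min\{6K,\ 5K^2\|p-\nu\|^2\},\qquad \varphi\big((1-\alpha)p+\alpha p'\big)\le2\varphi(p)+2\alpha^2\varphi(p').\tag{3}$$

Both algorithms call the following variant of EXP4. After seeing $(i_t,X_t)$, each expert $e$ advises a distribution $p_t^e$.

**Algorithm 1: Penalized Exponential Weights, PEW$(P,\eta)$.**

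*Input:* a prior $P$ on experts and $\eta\in(0,1]$. Set $G(e)=\Phi(e)=0$. In each round:

1. Add $\varphi(p_t^e)$ to $\Phi(e)$.
2. Set $P_t(de)\propto\exp\big(\eta G(e)-\eta^2\Phi(e)\big)P(de)$ and $q_t=\int p_t^e\,P_t(de)$.
3. Draw $a_t\sim q_t$ and observe $r_t$.
4. Add $g_t(e)=\big(1-p^e_{t,a_t}/q_{t,a_t}\big)(1-r_t)$ to $G(e)$.

### A. Design for a Known Misspecification Level

**Data-Dependent Priors:** A fixed net of preference vectors would cost a factor $\log T$. We avoid it with Gaussian priors shaped by earlier arm sets. Let $Z_t$ be $X_t$ with the mean row subtracted from every row, and let $\Sigma_t=Z_t^\top Z_t/K$. Then $\operatorname{tr}\Sigma_t\le1$.

**Warm-Up:** Early epochs use narrow priors, which keep the agent near uniform play. Their costs form a geometric series.

**Algorithm 2: Penalized Clustering of Misspecified Bandits (PCLUMB).**

*Input:* $\epsilon>0$. Set $\eta=\epsilon/(20K^2)$ and $B=100udK^4/\epsilon^3$. Let $n_0$ be the smallest of $1,2,4,\dots$ that exceeds $T/B^2$.

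1. For each power of two $n<n_0$, run a fresh PEW with rate $\eta$ on rounds $n,\dots,2n-1$.
   - Set $M=I/T+\sum_{t<n}\Sigma_t$ and $\sigma_n^2=\sqrt{n/T}$.
   - An expert is a tuple $(\vartheta_i)_{i\in[u]}$, with independent priors $N(0,\sigma_n^2M^{-1})$.
   - It advises $S_\epsilon(X_t\vartheta_{i_t})$ if $\operatorname{tr}(\Sigma_tM^{-1})\le1$, and $\nu$ otherwise.
2. Run a fresh PEW with rate $\eta$ on rounds $n_0,\dots,T$.
   - Set $M=I+\sum_{t<n_0}\Sigma_t$.
   - The prior draws $k$ uniformly from $[u]$, a uniform map $\kappa:[u]\to[k]$, and independent centers $\vartheta^1,\dots,\vartheta^k\sim N(0,M^{-1})$.
   - This expert advises $S_\epsilon(X_t\vartheta^{\kappa(i_t)})$.

### B. Design for an Unknown Misspecification Level

**Policies:** Fix a $1/T$-net of the unit ball with at most $(3T)^d$ points. A policy $\pi\in\Pi$ consists of a map $\kappa:[u]\to[m]$, centers $\vartheta^1,\dots,\vartheta^m$ from the net, and $\tau\in\{1/T,2/T,\dots,(T+1)/T\}$. It advises $p^\pi_t=S_\tau(X_t\vartheta^{\kappa(i_t)})$.

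**Restarts:** The rate is halved when some policy beats the guarantee associated with a smaller rate. Because the experts include mixtures of two policies, such an event also certifies a surplus that pays for the next phase.

**Algorithm 3: Adaptive PCLUMB (APCLUMB).**

*Input:* an upper bound $m$ on the number of clusters. Set $J=\lceil\log_2T\rceil$, $\eta_k=2^{-k}$ and $\Lambda=\log\big(|\Pi|^2(J+1)^2T\big)$. In phase $k=0,1,\dots,J$:

1. Run a fresh PEW with rate $\eta_k$ and the uniform prior on triples
$$(\pi,\pi',\alpha)\in\Pi^2\times\{0,2^{-1},\dots,2^{-J}\}.$$
A triple advises $(1-\alpha)p^\pi_t+\alpha p_t^{\pi'}$. Identify $\pi$ with $(\pi,\pi,0)$.
2. End the phase after the first round in which some $\pi'\in\Pi$ and some $l$ with $k<l\le J$ satisfy
$$G(\pi')\ge2\eta_l\Phi(\pi')+3\Lambda/\eta_l .\tag{4}$$

## V. Theoretical Analysis

We group the assumptions of [1] as follows.

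*Assumption V.1 (Stochastic arrivals):* The user $i_t$ is uniform on $[u]$, and the rows of $X_t$ are drawn from an unknown distribution $\rho$. These draws are independent of one another and of the past.

*Assumption V.2 (Separation and regularity):* Distinct cluster vectors are at distance at least some $\gamma>0$. The matrix $\mathbb E_\rho[xx^\top]$ has full rank, and $(v^\top x)^2$ is sub-Gaussian for unit vectors $v$.

Our upper bounds do not use Assumption V.2. Both start from the following one-round inequality.

*Lemma V.1:* If $\|\mu-f\|_\infty\le\tau$ and $p=S_\tau(f)$, then

$$\max_a\mu_a-\langle p,\mu\rangle\le2\tau(1-\|p\|^2)=c_K\tau-2\tau\|p-\nu\|^2 .$$

***Theorem V.1 (Regret upper bound):*** Under Assumption V.1, for $0<\epsilon\le1$ and every $T$, PCLUMB satisfies

$$\boxed{R(T)\le2\Big(1-\frac1K\Big)\epsilon T+\frac{20K^2}{\epsilon}\Big(u\log m+3md\log\frac{100udK^4}{\epsilon^3}\Big).}$$

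The algorithm does not know $m$ or $\rho$.

***Theorem V.2 (Unknown level):*** Let users and arm sets be chosen by an adaptive adversary, and let $H=md\log T+u\log m$. There is an absolute constant $C$ such that, for every $\epsilon\in[0,1]$, APCLUMB satisfies

$$R(T)\le c_K\epsilon T+C\min\Big\{\sqrt{KHT\log T},\ \frac{K^2H}{\epsilon}\log\frac K\epsilon\Big\}.\tag{5}$$

If $\Delta_t$ is the difference between the two largest entries of $X_t\theta_{i_t}$, then also

$$R(T)\le2\epsilon\sum_{t=1}^T\Pr(\Delta_t<2\epsilon+6/T)+C\sqrt{KHT\log T}.\tag{6}$$

*Remark 1:* For fixed $\epsilon>0$, Theorem V.1 replaces the factor $\sqrt{md\log T}$ in (1) by a number below 2, and the second term by a constant. When the $\Delta_t$ have uniformly bounded densities, (6) makes the linear term of order $\epsilon^2T$.

We do not claim optimality when $\epsilon$ is of order $T^{-1/2}$ or smaller, or when $K$ is very large relative to $T$. In those cases (1) can be the better bound. An agent that knows $\epsilon$ can run PCLUMB when its guarantee with $m=u$ is at most $3\epsilon T$, and an algorithm of [1] otherwise. The resulting guarantee is never worse than (1), up to a constant factor.

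***Theorem V.3 (Regret lower bound):*** There are absolute constants $c,C>0$ with the following property. Fix $K\ge2$, $m\le u$, $d$, $T$ and any algorithm, which may know $\epsilon$ and converse without limit. In each case below, some instance with at most $m$ clusters satisfies Assumptions V.1 and V.2 and has the stated regret.

1. If $\epsilon\le1/2$, then $R(T)\ge c_K\epsilon T$.
2. If $d\ge C\log K$ and $0<\epsilon\le c/\sqrt d$, then
$$R(T)\ge c_K\epsilon T+c\min\Big\{\epsilon T,\ \sqrt{KH_0T},\ \frac{K^2H_0}{\epsilon}\Big\}$$
with $H_0=md/\log K$. If $m>K^2$, one may also take $H_0=u$.

*Remark 2:* For fixed $0<\epsilon\le1/2$, the minimax regret is therefore $c_K\epsilon T+O(1)$ as $T\to\infty$. Suppose further that the conditions of part 2 hold and that $u\le md$ or $m>K^2$. Then for $T\ge K^3(md+u)/\epsilon^2$ the minimax regret is

$$c_K\epsilon T+\tilde\Theta\big(K^2(md+u)/\epsilon\big),$$

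with hidden logarithms independent of $T$. Under the same conditions, the remainder in (5) is tight up to logarithms for all $T\ge K(md+u)/\epsilon^2$. As usual, the hard instance depends on $T$.

The condition $\epsilon\le c/\sqrt d$ only excludes cases where (1) is already of order $T$ or larger. Theorem V.1 also shows that the $\Omega(\epsilon T\sqrt d)$ lower bound stated in [1] cannot persist for fixed $K$ as $T$ grows.

### A. Proof of Lemma V.1 and Two Further Lemmas

*Proof of Lemma V.1:* Write $2\tau p_a=(f_a-c)_+$. Then $f_a\le c+2\tau p_a$ for every $a$, with equality when $p_a>0$. Hence $\langle p,f\rangle=c+2\tau\|p\|^2$ and

$$f_a-\langle p,f\rangle\le2\tau(p_a-\|p\|^2).$$

For $\delta=\mu-f$,

$$\delta_a-\langle p,\delta\rangle=\sum_{b\ne a}p_b(\delta_a-\delta_b)\le2\tau(1-p_a).\tag{7}$$

Add the two inequalities and use $\|p\|^2=1/K+\|p-\nu\|^2$. □

*Lemma V.2:* In a run of PEW, let $Y_t=\int\exp(\eta G-\eta^2\Phi)\,dP$ after round $t$.

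(a) $Y_t$ is a nonnegative supermartingale starting at 1. Moreover $g_t(e)\le1$ and $\mathbb E[g_t(e)\mid\mathcal F_t]\ge\langle p_t^e-q_t,\mu_t\rangle$.

(b) If the run has fixed length and the distribution $Q$ is determined at its start, then its regret is at most

$$\mathbb E\Big[\frac{\mathrm{KL}(Q\|P)}\eta+\sum_t\int\big(\mathrm{reg}_t(p_t^e)+\eta\varphi(p_t^e)\big)Q(de)\Big].$$

*Proof:* Clearly $g_t(e)\le1$. Its conditional mean is $\sum_{a:q_{t,a}>0}(q_{t,a}-p^e_{t,a})(1-\mu_{t,a})$. The omitted terms are nonpositive, so this is at least $\langle p_t^e-q_t,\mu_t\rangle$.

Let $p$ be the advice of an expert drawn from $P_t$, so that its mean is $q=q_t$. We claim that

$$\sum_{a:q_a>0}\frac{\operatorname{Var}(p_a)}{q_a}\le\mathbb E_{P_t}\varphi(p).\tag{8}$$

If $q_a\ge1/(2K)$, the $a$-th term is at most $2K\,\mathbb E(p_a-1/K)^2$. Otherwise, $p_a^2\le p_a$ and Jensen's inequality bound it by

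$$1\le4(1-Kq_a)_+^2\le4\,\mathbb E(1-Kp_a)_+^2 .$$

Summing over $a$ proves (8).

For each outcome of the round, $\mathbb E_{P_t}g_t=0$. Using $e^x\le1+x+x^2$ for $x\le1$, and then (8),

$$\mathbb E\big[\mathbb E_{P_t}e^{\eta g_t}\,\big|\,\mathcal F_t\big]\le1+\eta^2\,\mathbb E_{P_t}\varphi(p)\le\mathbb E_{P_t}e^{\eta^2\varphi(p)}.$$

Since $P_t$ already includes the current penalty, $Y_t/Y_{t-1}=\mathbb E_{P_t}e^{\eta g_t}/\mathbb E_{P_t}e^{\eta^2\varphi(p)}$. This proves (a).

At the end of the run, the Donsker–Varadhan inequality gives

$$\int(\eta G-\eta^2\Phi)\,dQ\le\mathrm{KL}(Q\|P)+\log Y .$$

By (a) and Jensen's inequality, $\mathbb E\log Y\le0$. Also $\mathrm{reg}_t(q_t)\le\mathrm{reg}_t(p_t^e)+\mathbb E[g_t(e)\mid\mathcal F_t]$ for every $e$. Integrating over $Q$ and summing over $t$ proves (b). □

The next lemma shows that a centered perturbation of the true preference costs only its variance.

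*Lemma V.3:* Let $\eta=\epsilon/(20K^2)$, $\theta=\theta_{i_t}$ and $h_t=\operatorname{tr}(\Sigma_tM^{-1})$, where $M\succ0$. For $\vartheta\sim N(\theta,\sigma^2M^{-1})$ and $p^\vartheta=S_\epsilon(X_t\vartheta)$,

$$\mathbb E_\vartheta\big[\mathrm{reg}_t(p^\vartheta)+\eta\varphi(p^\vartheta)\big]\le c_K\epsilon-\frac{\epsilon}{K^2}\theta^\top\Sigma_t\theta+\frac{K^4\sigma^2h_t}{4\epsilon^3}.$$

*Proof:* Put $y=Z_t\theta/(2\epsilon)$ and $w=Z_t(\vartheta-\theta)/(2\epsilon)$. The entries of each vector sum to zero, and

$$p^\theta=\mathrm{Proj}(\nu+y),\qquad p^\vartheta=\mathrm{Proj}(\nu+y+w).$$

Let $s=\|p^\theta-\nu\|$ and $v=\mathbb E\|w\|^2=K\sigma^2h_t/(4\epsilon^2)$.

If $s<1/K$, all entries of $p^\theta$ are positive. Then $p^\theta=\nu+y$ and $s^2=K\theta^\top\Sigma_t\theta/(4\epsilon^2)$. Since $4\epsilon^2\le K^3$ and $\theta^\top\Sigma_t\theta\le1$, we obtain, whether or not $s<1/K$,

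$$s^2\ge\theta^\top\Sigma_t\theta/K^2.\tag{9}$$

Let $\xi=p^\vartheta-p^\theta-w$. The map $\mathrm{Id}-\mathrm{Proj}$ is nonexpansive, so $\|\xi\|\le\|w\|$. If $s+\|w\|<1/K$, both $\nu+y$ and $\nu+y+w$ lie in the simplex, and $\xi=0$. Therefore $\|\xi\|\le K(s+\|w\|)\|w\|$ in all cases.

We have $\mathbb Ew=0$, the entries of $\xi$ sum to zero, and $\|\mu_t-\frac12\mathbf 1\|\le\sqrt K/2$. Thus

$$\mathbb E\,\mathrm{reg}_t(p^\vartheta)-\mathrm{reg}_t(p^\theta)\le\frac{K^{3/2}}2(s\sqrt v+v)\le\frac\epsilon2s^2+\Big(\frac{K^3}{8\epsilon}+\frac{K^{3/2}}2\Big)v .$$

By (3) and the nonexpansiveness of $\mathrm{Proj}$,

$$\eta\,\mathbb E\varphi(p^\vartheta)\le10\eta K^2(s^2+v)=\frac\epsilon2(s^2+v).$$

Lemma V.1 gives $\mathrm{reg}_t(p^\theta)\le c_K\epsilon-2\epsilon s^2$. The three bounds add up to at most $c_K\epsilon-\epsilon s^2+K^3v/\epsilon$. Now apply (9). □

### B. Proof of Theorem V.1

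The *excess* of an epoch is its regret minus $c_K\epsilon$ times its length. Define

$$D=\sum_{i=1}^u\theta_i^\top\mathbb E[\Sigma_1]\theta_i,\qquad W=\frac{\epsilon TD}{uK^2}.$$

Assumption V.1 gives $\mathbb E[\theta_{i_t}^\top\Sigma_t\theta_{i_t}]=D/u$. Hence the negative term of Lemma V.3 has mean $-W/T$.

**Leverage:** Consider a round $t$ in an epoch that starts at round $n$. The matrices $\Sigma_1,\dots,\Sigma_{n-1},\Sigma_t$ are exchangeable, so

$$\mathbb E\operatorname{tr}\big(\Sigma_t(M+\Sigma_t)^{-1}\big)\le d/n .$$

If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $M^{-1/2}\Sigma_tM^{-1/2}$, this trace equals $\sum_l\lambda_l/(1+\lambda_l)\ge h_t/(1+h_t)$. Therefore

$$\mathbb E\min\{1,h_t\}\le2d/n.\tag{10}$$

**Warm-Up Epochs:** Write $\sigma=\sigma_n$, so that $\sigma^4=n/T$. Apply Lemma V.2(b) with $Q=\bigotimes_iN(\theta_i,\sigma^2M^{-1})$. There are three contributions to the excess.

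First, $\mathrm{KL}(Q\|P)=\sum_i\|\theta_i\|_M^2/(2\sigma^2)$, and $\mathbb E\sum_i\|\theta_i\|_M^2\le u/T+nD\le\sigma^4(u+TD)$. The divergence thus contributes at most $10K^2\sigma^2(u+TD)/\epsilon$.

Second, by Lemma V.3 and (10), the rounds with $h_t\le1$ contribute at most $K^4d\sigma^2/(2\epsilon^3)$.

Third, when $h_t>1$ the advice is $\nu$, whose penalty is zero. By (7),

$$\mathrm{reg}_t(\nu)-c_K\epsilon\le\|Z_t\theta_{i_t}\|\le\frac{\sigma^2}2+\frac{K\theta_{i_t}^\top\Sigma_t\theta_{i_t}}{2\sigma^2}.$$

By (10), the expected number of such rounds is at most $2d$. They contribute at most $\sigma^2(d+KTD/2)$.

The excess of the epoch is therefore at most

$$\sigma^2\Big(\frac{10K^2u}\epsilon+\frac{K^4d}{2\epsilon^3}+d+\frac{11K^2}{\epsilon}TD\Big)\le\frac{\sigma^2B(1+W)}8 .$$

The warm-up values of $n$ are powers of two not exceeding $T/B^2$, so $\sum_n\sigma_n^2\le4/B$. The whole warm-up has excess at most $(1+W)/2$.

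**Main Epoch:** We have $n_0>T/B^2$ and $n_0-1\le2T/B^2$, so this epoch has at least $3T/4$ rounds. Let $Q$ use $k=m$, the true assignment, and independent centers $N(\theta^j,B^{-3}M^{-1})$. The formula for the divergence between Gaussians gives

$$\mathbb E\,\mathrm{KL}(Q\|P)\le\log u+u\log m+\frac32md\log B+\frac m2+\frac{(n_0-1)D}2 .$$

The last term, divided by $\eta$, is at most $20uK^4W/(\epsilon^2B^2)\le W/4$.

Here $M\succeq I$, so $h_t\le1$. By (10), the variance terms of Lemma V.3 sum in expectation to at most

$$T\cdot\frac{K^4}{4\epsilon^3B^3}\cdot\frac{2d}{n_0}\le\frac12 .$$

The negative terms sum in expectation to at most $-3W/4$.

**Total:** The multiples of $W$ cancel, since $\frac12+\frac14-\frac34=0$. What remains is

$$R(T)-c_K\epsilon T\le1+\frac{20K^2}\epsilon\Big(\log u+u\log m+\frac32md\log B+\frac m2\Big).$$

The theorem follows because $\log B\ge\max\{7,\log u\}$. □

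### C. Proof of Theorem V.2

By Lemma V.2(a) and Ville's inequality, the probability that $Y_t$ ever exceeds $(J+1)T$ in a given phase is at most $1/((J+1)T)$. Hence, with probability at least $1-1/T$, at all times in every phase $k$,

$$G(e)\le\eta_k\Phi(e)+\Lambda/\eta_k\quad\text{for all triples }e.\tag{11}$$

Work on this event. Fix $\pi\in\Pi$ and $l\in\{0,\dots,J\}$. Let $G_k,\Phi_k$ denote the totals at the end of phase $k$.

**Phases $k<l$:** Test (4) had not fired for $(\pi,l)$ before the last round of the phase, and $g_t\le1$. Thus

$$G_k(\pi)\le2\eta_l\Phi_k(\pi)+3\Lambda/\eta_l+1\le2\eta_l\Phi_k(\pi)+4\Lambda/\eta_l .$$

**Phases $k\ge l$:** Suppose phase $k$ is ended by a pair $(\pi',l')$, and put $\alpha=\eta_{l'}/\eta_k\le1/2$. Multiplying (4) by $\alpha$ gives

$$\alpha G_k(\pi')\ge2\alpha^2\eta_k\Phi_k(\pi')+3\Lambda/\eta_k .$$

Since $g_t$ is affine in the advice, (11) for $(\pi,\pi',\alpha)$ and (3) give

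$$(1-\alpha)G_k(\pi)+\alpha G_k(\pi')\le2\eta_k\Phi_k(\pi)+2\alpha^2\eta_k\Phi_k(\pi')+\Lambda/\eta_k .$$

Subtract the first inequality from the second and use $1\le1/(1-\alpha)\le2$. This yields

$$G_k(\pi)\le4\eta_k\Phi_k(\pi)-\Lambda/\eta_{k+1}.\tag{12}$$

For the final phase $k^*$, use (11) with $e=\pi$. If $k^*>l$, its term $\Lambda/\eta_{k^*}$ is cancelled by (12) for phase $k^*-1$. If $k^*=l$, that term equals $\Lambda/\eta_l$.

Sum over all phases. Outside the event (11) we still have $\sum_tg_t(\pi)\le T$. By Lemma V.2(a),

$$R(T)\le\mathbb E\sum_{t=1}^T\big(\mathrm{reg}_t(p_t^\pi)+4\eta_l\varphi(p_t^\pi)\big)+\frac{4(l+1)\Lambda}{\eta_l}+1 .\tag{13}$$

**Choice of Comparator:** Let $\pi$ have the true assignment, the nearest net points as centers, and $\tau=(\lceil\epsilon T\rceil+1)/T$. Its scores are within $\epsilon+1/T\le\tau$ of $\mu_t$, so Lemma V.1 applies. Also $\tau\le\epsilon+2/T$ and $\Lambda=O(H)$.

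For the second term of the minimum in (5), take the least $l$ with $2^{-l}\le\epsilon/(10K^2)$. If $l>J$, then $T<10K^2/\epsilon$ and the bound is trivial. Otherwise (3) gives $4\eta_l\varphi(p)\le2\tau\|p-\nu\|^2$, so each summand in (13) is at most $c_K\tau$. The bound follows from $1/\eta_l\le20K^2/\epsilon$.

For the first term, we may assume $K\le T$ and $(J+1)\Lambda\le KT$, since otherwise it is trivial. Choose $\eta_l$ within a factor of two of $\sqrt{(J+1)\Lambda/(KT)}$ and use $\varphi\le6K$. Then (13) becomes

$$R(T)\le\mathbb E\sum_t2\tau\big(1-\|p_t^\pi\|^2\big)+O\big(\sqrt{KHT\log T}\big),$$

which completes (5).

Finally, if $\Delta_t\ge2\epsilon+6/T$, the two largest scores of $\pi$ differ by at least $2\tau$. Then $p_t^\pi$ is a point mass and its summand vanishes. This proves (6). □

### D. Proof of Theorem V.3

All rewards below are Bernoulli.

**Part 1:** Let $\rho$ be uniform on the vectors $(1,\pm e_l)/\sqrt2$, $l<d$. For $d=1$, use the single point $1/\sqrt2$. Give every user the preference $(1/\sqrt2,0,\dots,0)$, so that all linear means equal $1/2$. Key-term answers are fair coins.

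In each round, a fresh uniformly random arm gets deviation $+\epsilon$ and all others get $-\epsilon$. Every algorithm earns $1/2-\epsilon+2\epsilon/K$ in expectation, while the best arm has mean $1/2+\epsilon$. The regret is $c_K\epsilon T$.

For part 2, we add rare items to such an instance. Most are poor, but a few are excellent. The poor ones lower the unavoidable loss only slightly, so ignoring the excellent ones causes excess regret even when they form a $1/K^2$ fraction of the rare items.

**Items:** Fix an integer $1\le N\le K^2$ and let $d'=\lceil8\cdot300^2\log K\rceil$. There are $N$ unit vectors in $\mathbb R^{d'}$ whose pairwise inner products are at most $1/300$ in absolute value. Indeed, by Hoeffding's inequality, a pair of random normalized sign vectors fails with probability at most $2K^{-4}$, and there are fewer than $K^4/2$ pairs.

Fix an integer $1\le s\le(d-2)/d'$. Place copies $z_{b,1},\dots,z_{b,N}$ of these vectors in disjoint coordinate blocks $b\in[s]$ of $\mathbb R^{d-2}$. For a number $\omega$ chosen below, $\rho$ draws:

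- with probability $1-2\omega$, the *plain* feature $(1,0,0)/\sqrt3$;
- with probability $\omega$, a uniformly chosen feature $(1,1,z_{b,k})/\sqrt3$;
- with probability $\omega$, a uniformly chosen feature $(1,1,\pm e_l/300)/\sqrt3$, $l\le d-2$.

These features are bounded and span $\mathbb R^d$. The catalog contains many distinct items with each feature.

**Users:** Split the users into $L\le u$ groups, each of size at most $2u/L$. Independently for each group $j$ and block $b$, let $\zeta_{jb}=0$ with probability $1/2$, and otherwise let $\zeta_{jb}$ be uniform on $[N]$. With $z_{b,0}=0$, group $j$ has preference

$$\sqrt3\Big(\tfrac12,\ -201\epsilon,\ 300\epsilon\sum_{b}z_{b,\zeta_{jb}}\Big).$$

Its norm is at most 1 when $\epsilon\le c/\sqrt d$. Groups with equal vectors form one cluster, so both assumptions hold.

**Rewards:** Call item $(b,k)$ a *hit* for group $j$ if $k=\zeta_{jb}$. Call every other non-plain item a *dud*. Hits have mean $1/2+99\epsilon$, and duds have mean $1/2-201\epsilon$. Among the plain arms on offer, a fresh uniformly random one has mean $1/2+\epsilon$, and the rest have mean $1/2-\epsilon$. All deviations are at most $\epsilon$, and all means lie in $[1/4,3/4]$.

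Let every key-term put at most $1/300$ of its normalized weight on non-plain items. This is possible with enough plain items in the catalog. Its linear mean is then within $\epsilon$ of $1/2$, and we let its answers be fair coins.

Choose $\omega$ so that

$$\Gamma:=\frac{TK\omega}N=\min\Big\{T,\ \frac{TK}{10^3N},\ \frac{LsN}{10^6\epsilon^2}\Big\}.$$

In particular, $\omega\le10^{-3}$ and $K\omega/N\le1$.

**Regret Accounting:** Let $F$ be the number of plain arms in a round. If $F\ge1$, playing a plain arm earns $1/2-\epsilon+2\epsilon/F$ in expectation. Averaged over the favored plain arm, the regret of the round is at least

$$\begin{aligned}c_K\epsilon&-2\epsilon\frac{K-F}{KF}\mathbf 1_{F\ge1}-300\epsilon\mathbf 1_{F=0}\\&+98\epsilon\mathbf 1_{\text{hit offered}}-100\epsilon\mathbf 1_{\text{hit played}}+200\epsilon\mathbf 1_{\text{dud played}}.\end{aligned}$$

For $F=0$ this expression is nonpositive, so the bound holds then too.

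With $F'\sim\mathrm{Bin}(K-1,1-2\omega)$, symmetry among the arms gives

$$\mathbb E\Big[\frac{K-F}F\mathbf 1_{F\ge1}\Big]=2K\omega\,\mathbb E\Big[\frac{\mathbf 1_{F'\ge1}}{F'}\Big]\le4K\omega\,\mathbb E\frac1{F'+1}\le\frac{4\omega}{1-2\omega}.$$

Also $300(2\omega)^K\le3\omega/K$. Over all rounds, the two terms involving $F$ therefore cost at most $12\epsilon T\omega/K\le12\epsilon\Gamma$. The last step uses $N\le K^2$.

Each arm is a hit with a conditional probability $x\le\omega/N$ whose mean is $\omega/(2N)$. Since $1-(1-x)^K\ge0.63Kx$ for $Kx\le1$, a hit is offered in at least $0.31\Gamma$ rounds in expectation.

Let $n_{\rm hit}$ and $n_{\rm dud}$ be the expected numbers of hits and duds played. Let $\bar R$ be the regret averaged over $\zeta$. We have shown that

$$\bar R-c_K\epsilon T\ge\epsilon\,(18\Gamma-100n_{\rm hit}+200n_{\rm dud}).\tag{14}$$

**Information Bound:** Let $n_{jbk}$ count the plays of item $(b,k)$ to group $j$. Let $\mathbb P_{jbk}$ be the joint law of the history and the other coordinates of $\zeta$, given $\zeta_{jb}=k$. Since $\Pr(\zeta_{jb}=0)=1/2$,

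$$\sum_{j,b}\sum_{k\ge1}\mathbb E_{jb0}[n_{jbk}]\le2n_{\rm dud}.$$

The laws $\mathbb P_{jb0}$ and $\mathbb P_{jbk}$ differ only in the rewards of that item for that group. The chain rule and the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give

$$\mathrm{KL}(\mathbb P_{jb0}\|\mathbb P_{jbk})\le\tfrac{16}3(300\epsilon)^2\,\mathbb E_{jb0}[n_{jbk}].$$

Let $\delta_{jbk}$ be their total variation distance, and let $\bar\delta$ be its average over the $LsN$ triples. By Pinsker's and Jensen's inequalities,

$$\bar\delta\le700\epsilon\sqrt{n_{\rm dud}/(LsN)}.$$

The conditional probability that the next round adds to $n_{jbk}$ is the same function of the history under both laws. It is at most $\beta=2K\omega/(LsN)$, because the group must arrive and the item must be offered. Hence $\mathbb E_{jbk}[n_{jbk}]\le\mathbb E_{jb0}[n_{jbk}]+\beta T\delta_{jbk}$. Summing with the prior weights $1/(2N)$,

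$$n_{\rm hit}\le n_{\rm dud}+\Gamma\bar\delta\le2n_{\rm dud}+\frac{(350\epsilon\Gamma)^2}{LsN}\le2n_{\rm dud}+0.13\Gamma .$$

Substituting into (14) gives $\bar R-c_K\epsilon T\ge5\epsilon\Gamma$. Some value of $\zeta$ attains this bound.

**Choice of Parameters:** Let $N_*=\epsilon\sqrt{TK/(Ls)}$. If $N_*<1$, take $N=1$, which gives $\epsilon\Gamma\ge10^{-6}\epsilon T$. Otherwise take $N=\min\{\lfloor N_*\rfloor,K^2\}$. In both cases,

$$\epsilon\Gamma\ge c\min\big\{\epsilon T,\ \sqrt{KLsT},\ K^2Ls/\epsilon\big\}.$$

Taking $L=m$ and $s=\lfloor(d-2)/d'\rfloor$ gives the claim for $H_0=md/\log K$. If $m>K^2$, take $L=u$ and $s=1$. There are then at most $N+1\le m$ distinct preference vectors, which gives the claim for $H_0=u$. □

## VI. Conclusion

For every fixed misspecification level $0<\epsilon\le1/2$, the minimax regret of OLCMU is $2(1-1/K)\epsilon T+O(1)$. The numbers of users and clusters and the dimension affect only the bounded remainder. Without knowledge of $\epsilon$ and without stochastic assumptions, the same leading term is attainable with a logarithmic remainder. Two questions remain open: the optimal dependence of the remainder on $u$ when $m\le K^2$ and $u\gg md$, and how closely a polynomial-time algorithm can approach these bounds.
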